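# A convex set with the fixed point property on which an uncountable commuting family of isometries has no common fixed point

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a bounded closed convex set, in a renorming of $\ell_1(\omega_1)$, on which every nonexpansive self-mapping has a fixed point, although $\aleph_1$ commuting affine isometries have no common fixed point. Thus the fixed point property does not imply the common fixed point property for commuting families. In the other direction, we show that on a bounded closed convex subset of any Banach space, the common fixed points of countably many commuting surjective isometries are the fixed points of one $S$-mapping. Consequently, an abelian group has a fixed point in all its nonexpansive actions on bounded closed convex sets with the fixed point property if and only if it is countable. A separable version of the construction has the fixed point property and carries an affine isometry whose fixed point set is not a nonexpansive retract.

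**Keywords:** nonexpansive mappings, fixed point property, commuting family, $S$-mapping, nonexpansive retract

## 1 Introduction

Throughout, $C$ is a nonempty bounded closed convex subset of a real Banach space. A mapping $T:C\to C$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for $x,y\in C$, and $F(T)$ is its fixed point set. We say that $C$ has

- the *fixed point property* (FPP) if every nonexpansive $T:C\to C$ has a fixed point;
- the *hereditary FPP* if every nonempty closed convex subset of $C$ has the FPP;
- the *common FPP* if every commuting family of nonexpansive self-mappings of $C$ has a common fixed point.

The classical sufficient conditions for the FPP also give the common FPP. This was proved by DeMarr [1] for compact sets, by Browder [2] in uniformly convex spaces, by Lim [3] for weakly compact sets with normal structure, and by Baillon [4] for hyperconvex sets. Borzdyński and Wiśnicki [5] treated weak\* continuous mappings of weak\* compact sets.

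Bruck [6, 7] found a general principle. If $C$ is weakly compact or separable and has the hereditary FPP, then fixed point sets are nonexpansive retracts of $C$, and $C$ has the common FPP. For the second conclusion, heredity alone is enough (Remark 4.4). Together with the FPP for reflexive spaces announced in [8], this covers every $C$ in a reflexive space. However, Goebel and Kuczumow [9] showed that the FPP is not hereditary. Assuming only the FPP, Suzuki [10] obtained common fixed points for continuous one-parameter semigroups.

A natural way to pass from one mapping to many is to merge the family into a single mapping. Given mappings $T_k$ and nonnegative weights with $\alpha_1^k+\alpha_2^k+\alpha_3^k=1$, Kangtunyakarn [11] defined the *$S$-mapping* by

$$U_{n,n+1}=\mathrm{Id},\qquad U_{n,k}=\alpha_1^kT_kU_{n,k+1}+\alpha_2^kU_{n,k+1}+\alpha_3^k\,\mathrm{Id},\qquad S=\lim_{n\to\infty}U_{n,1}.\tag{1.1}$$

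For $\alpha_2^k=0$ this is the recursion for the $W$-mapping of Shimoji and Takahashi [12]. Under conditions on the weights, [11, Lemma 2.12] gives $F(S)=\bigcap_kF(T_k)$ for strict pseudo-contractions in a Hilbert space. That lemma, like its predecessors in strictly convex spaces [6, 12], assumes that a common fixed point exists. A merging identity free of this assumption would let the FPP produce one.

**Question.** Does the FPP imply the common FPP? For which commuting families is the common fixed point set, whether empty or not, the fixed point set of one nonexpansive mapping?

We answer the first question negatively, using an uncountable family (Theorems 3.1 and 3.2). To our knowledge, no counterexample was known for a family of any size. Our set is the standard simplex of $\ell_1(\omega_1)$ under a norm arbitrarily close to the usual one, and the mappings permute the coordinates. For the second question, we build an $S$-mapping for countable commuting families in which all members, except possibly one, are surjective isometries (Theorem 3.3). These results settle both questions for abelian groups (Theorem 4.1). We do not settle the case of general finite or countable commuting families.

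The construction starts from the idea in [9] that the mass lost by a sequence in $\ell_1$ can be attracted to slightly cheaper vertices. Here no finite set of vertices can be preferred, because the group must preserve none. We use infinitely many levels of vertices instead, and reach a fixed point through an infinite succession of asymptotic centers.

## 2 Preliminaries

Put $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. We regard elements of $\ell_1(J)$ as measures, and write $|x|=\sum_j|x(j)|$. For $q:J\to J'$, let $q_*x(a)=\sum_{q(j)=a}x(j)$.

**Lemma 2.1.** *Let $f:C\to C$ be nonexpansive. Every nonempty closed convex $f$-invariant subset of $C$ contains a sequence with $\|x_n-fx_n\|\to0$. For any such sequence, the set of minimizers over $C$ of $r(y)=\limsup_n\|y-x_n\|$ is closed, convex and $f$-invariant.*

*Proof.* Both facts are standard. The first follows from the contraction principle. The second holds because $r$ is convex and continuous, and $r(fy)\le r(y)$. □

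**Lemma 2.2.** *Let $(v_n)$ be a bounded sequence in $\ell_1^+(J)$, and suppose that $q_*v_n\to w$ pointwise. Then $v_n=v_n'+v_n''$, where $v_n',v_n''\ge0$, $|q_*v_n'-w|\to0$, and $q_*v_n''\to0$ pointwise.*

*Proof.* By Fatou's lemma, $w$ is summable. Scale $v_n$ down on each fiber of $q$ to obtain $v_n'$ with $q_*v_n'=\min(q_*v_n,w)$, and apply dominated convergence. □

**Definition 2.3.** A *gauged space* consists of:

1. a nonempty Hausdorff space $\Omega$ in which every countable set lies in a countable compact set;
2. a set $P$ and a surjection $\pi:P\to\Omega$;
3. for each $p\in P$, a function $k_p:\Omega\to[0,1]$ such that the sets $\{k_p<\delta\}$, $0<\delta\le1$, form a neighborhood base at $\pi(p)$.

Given a gauged space, let $I=\Omega\sqcup(\mathbb N\times P)$. Define the *level* $L:I\to\mathbb N_0$ and the *base* $b:I\to\Omega$ by

$$L(a)=0,\quad b(a)=a\quad(a\in\Omega),\qquad L(l,p)=l,\quad b(l,p)=\pi(p).$$

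Write $k_j=k_p$ when $j=(l,p)$. For distinct $i,j\in I$ with $L(i)\le L(j)$, define $c(i,j)=c(j,i)$ by the first applicable line of

$$c(i,j)=\begin{cases}0,& i=b(j),\\ 1+k_j(b(i)),& L(j)=L(i)+1,\\ 2,& L(i)=0,\\ 3,&\text{otherwise.}\end{cases}\tag{2.1}$$

Fix $0<\varepsilon\le2/3$. Put $d(i,i)=0$, and $d(i,j)=2+\varepsilon c(i,j)$ for $i\ne j$. The nonzero values of $d$ lie in $[2,4]$, so $d$ is a metric. For $h\in\ell_1(I)$, define

$$\|h\|=\sup\Big\{\sum_ih(i)\varphi(i):\ \sup_i|\varphi(i)|\le1+\tfrac32\varepsilon,\ \ \varphi\text{ is 1-Lipschitz for }d\Big\},\tag{2.2}$$

and let $\Delta=\{x\in\ell_1^+(I):|x|=1\}$.

**Lemma 2.4.** *Formula (2.2) defines a norm with $|h|\le\|h\|\le(1+\frac32\varepsilon)|h|$. Every $d$-preserving permutation of $I$ induces a linear isometry mapping $\Delta$ onto itself. For $x,y\in\Delta$,*

$$\|y-x\|=\min_\gamma\sum_{i,j}\gamma(i,j)d(i,j),\tag{2.3}$$

*where $\gamma\in\ell_1^+(I\times I)$ has first marginal $y$ and second marginal $x$.*

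*Proof.* Every function with values in $[-1,1]$ is admissible in (2.2), so the inequalities follow. A $d$-preserving permutation preserves the set of admissible functions. Every 1-Lipschitz function has oscillation at most $2+3\varepsilon$, and so becomes admissible after adding a constant. Hence (2.3) is the Kantorovich–Rubinstein duality formula [13, Chapter 5], applied on the countable union of the supports of $x$ and $y$. □

**Lemma 2.5.** *Let $G$ be a group of cardinality $\aleph_1$. There is a gauged space with $\operatorname{card}I=\aleph_1$ such that $G$ acts on $I$ by $d$-preserving permutations, with every orbit infinite.*

*Proof.* Write $G$ as the union of a strictly increasing chain $(G_\alpha)_{\alpha<\omega_1}$ of countable subgroups. Let $\Omega$ be the set of all cosets $gG_\alpha$, and call $\alpha$ the rank of $gG_\alpha$. Any two of these cosets are nested or disjoint.

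For $a\in\Omega$, the set $[a]=\{a'\in\Omega:a'\subseteq a\}$ is countable. Give $\Omega$ the topology generated by the sets $[a]$ and their complements. It is Hausdorff, and left translations are homeomorphisms. Every countable subset of $\Omega$ lies in some $[G_\alpha]$.

We claim that $[a]$ is compact. Given a sequence in $[a]$, choose $a'\subseteq a$ of least rank such that $[a']$ contains infinitely many terms, and keep only those terms. Let $e\in\Omega$. If $a'\subseteq e$, all remaining terms lie in $[e]$. Otherwise $e$ is disjoint from $a'$ or properly contained in it, and only finitely many terms lie in $[e]$. So the subsequence converges to $a'$. Being countable and sequentially compact, $[a]$ is compact. Like every countable compact Hausdorff space, it is metrizable.

Choose a compatible metric bounded by $1$ on $[G_\alpha]$. Let $k_\alpha$ be the distance to the point $G_\alpha$ on this open set, and let $k_\alpha=1$ elsewhere. Put

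$$P=G\times\omega_1,\qquad\pi(g,\alpha)=gG_\alpha,\qquad k_{(g,\alpha)}(a)=k_\alpha(g^{-1}a).$$

This is a gauged space. Let $G$ act on $P$ by left multiplication in the first coordinate. The resulting action on $I$ preserves $L$, commutes with $b$, and satisfies $k_{gj}(ga)=k_j(a)$. It therefore preserves $d$. Finally, $b$ maps each orbit onto an uncountable set $G/G_\alpha$. □

The last lemma concerns finite $S$-mappings. Let $\Lambda$ be the group of finitely supported integer sequences, with unit vectors $e_1,e_2,\dots$. Order it by declaring $h>0$ when the first nonzero coordinate of $h$ is positive, and put $\Lambda_+=\{h:h\ge0\}$.

Let $R_1,R_2,\dots$ be commuting nonexpansive self-mappings of $C$, where $R_i$ is a surjective isometry for $i\ge2$. For $h\in\Lambda_+$ we have $h(1)\ge0$, so $R^h=\prod_iR_i^{h(i)}$ is a well-defined nonexpansive mapping. Moreover, $R^{h+h'}=R^hR^{h'}$.

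Let $\mu$ be a probability measure carried by $\{g_0<\dots<g_N\}\subset\Lambda_+$. Put $\sigma_k=\sum_{j\ge k}\mu(g_j)$ and $a_k=\mu(g_k)/\sigma_k$, with $a_k=1$ if $\sigma_k=0$. For $x\in C$, define

$$V_N=x,\qquad V_k=a_kx+(1-a_k)R^{g_{k+1}-g_k}V_{k+1},\qquad M_\mu x=R^{g_0}V_0.\tag{2.4}$$

Inserting a point of mass zero into the list does not change $M_\mu x$. It either splits one power of $R$ into two factors or adds a term with coefficient zero. Write $\mu^h$ for the translate of $\mu$ by $h$.

**Lemma 2.6.** *Let $D=\operatorname{diam}C$. For $h\in\Lambda_+$ and $x\in C$,*

$$\|R^hM_\mu x-M_\mu x\|\le3D\,|\mu^h-\mu|^{1/2}.$$

*Proof.* Put $\mu'=\mu^h$ and $\eta=|\mu'-\mu|$. We may assume $0<\eta\le1$. By (2.4), $R^hM_\mu x=M_{\mu'}x$. Compute $M_\mu x$ and $M_{\mu'}x$ on one list containing both supports, using primes for the second. Then

$$\|V_k-V_k'\|\le D|a_k-a_k'|+\min(1-a_k,1-a_k')\|V_{k+1}-V_{k+1}'\|.\tag{2.5}$$

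Let $\theta_k=\prod_{j<k}\min(1-a_j,1-a_j')$, so that $\theta_k\le\min(\sigma_k,\sigma_k')$. Since $|\sigma_k-\sigma_k'|\le\eta$, whenever $\min(\sigma_k,\sigma_k')\ge\sqrt\eta$ we have

$$\theta_k|a_k-a_k'|\le\Big|\mu(g_k)-\mu'(g_k)\frac{\sigma_k}{\sigma_k'}\Big|\le|\mu(g_k)-\mu'(g_k)|+\mu'(g_k)\sqrt\eta.$$

Iterate (2.5) up to the first $k$ with $\min(\sigma_k,\sigma_k')<\sqrt\eta$, or up to $N$ if there is none. The accumulated terms total at most $D(\eta+\sqrt\eta)$, and the remainder is at most $D\sqrt\eta$. □

## 3 Main results

**Theorem 3.1.** *For every gauged space and every $0<\varepsilon\le2/3$, the simplex $\Delta$ has the FPP for the norm (2.2).*

*Proof.* The first three steps describe the asymptotic center of a suitable subsequence of an arbitrary sequence $(x_n)\subset\Delta$. The last two apply this description repeatedly.

**Step 1. Decomposition of the sequence.** The supports of the $x_n$ have countable union, so diagonal extraction is available. Pass to subsequences and apply Lemma 2.2 three times: with $q$ the identity, then with $q=b$ on the remainder, and then with $q=L$ on the new remainder. This gives

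$$x_n=x_n^0+x_n^1+x_n^2+x_n^3,\qquad x_n^s\ge0,$$

together with $u\in\ell_1^+(I)$, $w\in\ell_1^+(\Omega)$, $t\in\ell_1^+(\mathbb N_0)$ and $\tau\ge0$, such that

$$\begin{aligned}
&|x_n^0-u|\to0;\\
&|b_*x_n^1-w|\to0,&&x_n^1\to0\text{ pointwise};\\
&|L_*x_n^2-t|\to0,&&b_*x_n^2\to0\text{ pointwise};\\
&|x_n^3|\to\tau,&&b_*x_n^3\to0\text{ and }L_*x_n^3\to0\text{ pointwise.}
\end{aligned}\tag{3.1}$$

In particular, $|u|+|w|+|t|+\tau=1$.

Choose a countable compact $K\subseteq\Omega$ containing the bases of all points in the supports. Let $\mu_{n,l}$ be the image under $b$ of the part of $x_n^2$ on level $l$. Since $K$ is compact and metrizable, we may assume that $\mu_{n,l}\to m_l$ weak\* on $K$ for every $l$. Since $K$ is countable, $m_l\in\ell_1^+(K)$. Also $|m_l|=t(l)$, and the norm convergence of $L_*x_n^2$ gives

$$b_*x_n^2\to m:=\sum_lm_l\quad\text{weak* on }K.\tag{3.2}$$

For this subsequence, put

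$$r(y)=\limsup_n\|y-x_n\|,\qquad\rho=2|w|+(2+\varepsilon)|t|+(2+2\varepsilon)\tau.$$

**Step 2. Some $y^*\in\Delta$ satisfies $r(y^*)\le\rho$.** Choose $p(a)\in\pi^{-1}(a)$ for each $a\in K$, and any $a_0\in\Omega$. Viewing $w$ as a measure on level $0$, set

$$y^*=u+w+\sum_{l\ge0}\sum_{a\in K}m_l(a)\,\delta_{(l+1,p(a))}+\tau\delta_{a_0}.$$

We use (2.3). Up to mass $o(1)$, we can match $u$ with $x_n^0$ at no cost, $w$ with $x_n^1$ along the fibers of $b$ at unit cost at most $2$, and $\tau\delta_{a_0}$ with $x_n^3$ at unit cost at most $2+2\varepsilon$.

For the remaining term, fix $0<\eta<1$. Select finitely many pairs $(l,a)$ whose masses $m_l(a)$ total at least $|t|-\eta$. For the points $a$ that occur, choose pairwise disjoint open neighborhoods $O_a\subseteq\{k_{p(a)}<\eta\}$. Weak\* convergence gives $\liminf_n\mu_{n,l}(O_a)\ge m_l(a)$. Thus, up to $o(1)$, the mass $m_l(a)$ at $(l+1,p(a))$ can be matched with mass of $x_n^2$ having level $l$ and base in $O_a$. The unit cost is at most $2+\varepsilon(1+\eta)$.

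The unmatched mass is at most $\eta+o(1)$, and it can be matched at unit cost at most $4$. Letting $\eta\to0$ proves the claim.

**Step 3. The minimum of $r$ on $\Delta$ is $\rho$, and every minimizer has the form**

$$y=z+y'+y'',\qquad y',y''\ge0,\qquad b_*y'\le m,\qquad L_*y''\le v,\tag{3.3}$$

**where**

$$z=u+w,\qquad v(0)=t(1)+\tau,\qquad v(l)=t(l+1)\quad(l\ge1).\tag{3.4}$$

Fix $y\in\Delta$, and let $\gamma_n$ attain (2.3) for $y$ and $x_n$. Split it into the four measures

$$\gamma_n^s(i,j)=\gamma_n(i,j)\,x_n^s(j)/x_n(j),\qquad s=0,1,2,3,$$

with $0/0=0$. The second marginal of $\gamma_n^s$ is $x_n^s$.

Call $(i,j)$ *$s$-exceptional* if $j\in E^s(i)$, where

$$\begin{aligned}E^0(i)&=\emptyset,&E^2(i)&=\{j:b(j)=b(i)\},\\ E^1(i)&=\{i,b(i)\},&E^3(i)&=E^2(i)\cup\{j:L(j)\le L(i)+1\}.\end{aligned}$$

By (3.1), $x_n^s(E^s(i))\to0$ for each $i$. The $\gamma_n^s$-mass of the $s$-exceptional pairs is at most $\sum_i\min\{y(i),x_n^s(E^s(i))\}$. This tends to zero by dominated convergence.

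On the other pairs, (2.1) gives $d(i,j)\ge\beta_s+\varepsilon\chi_s(i,j)$. Here $(\beta_0,\beta_1,\beta_2,\beta_3)=(0,2,2+\varepsilon,2+2\varepsilon)$, and

$$\chi_0=\mathbf 1_{\{i\ne j\}},\qquad\chi_1=\mathbf 1_{\{i\ne b(j)\}},\qquad\chi_3=\mathbf 1_{\{L(i)\ne0\}},$$

$$\chi_2(i,j)=\begin{cases}0,&L(i)=L(j)-1,\\ k_i(b(j)),&L(i)=L(j)+1,\\ 1,&\text{otherwise.}\end{cases}$$

Consequently,

$$\|y-x_n\|\ge\rho-o(1)+\varepsilon\sum_{s=0}^3\sum_{i,j}\gamma_n^s(i,j)\chi_s(i,j).\tag{3.5}$$

With Step 2, this shows that $\min r=\rho$.

Now suppose $r(y)=\rho$. Then the last sum in (3.5) tends to zero. Hence the first marginals of $\gamma_n^0$ and $\gamma_n^1$ converge in norm to $u$ and $w$, respectively.

Let $\gamma_n^+$ and $\gamma_n^-$ be the restrictions of $\gamma_n^2$ to $L(i)=L(j)+1$ and to $L(i)=L(j)-1$. The rest of $\gamma_n^2$ has mass tending to zero. The first marginals of $\gamma_n^+$, $\gamma_n^-$ and $\gamma_n^3$ are dominated by $y$. Along a subsequence they therefore converge in norm, say to $y^+$, $y^-$ and $y^3$. Thus

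$$y=z+y^++y^-+y^3.$$

We have $L_*y^-(l)\le t(l+1)$. The measure $y^3$ has mass $\tau$ and is carried by level $0$. So $y''=y^-+y^3$ satisfies $L_*y''\le v$.

It remains to show that $b_*y^+\le m$. Fix $a\in\Omega$ and a neighborhood $O$ of $a$. If $b(i)=a$ and $L(i)\ge1$, then $k_i$ is bounded away from zero outside $O$. Since $\sum_j\gamma_n^+(i,j)k_i(b(j))\to0$, the mass that $\gamma_n^+$ sends from $i$ to points with base outside $O$ tends to zero. Summing over these $i$ by dominated convergence and using (3.2), we get

$$b_*y^+(a)\le\limsup_nb_*x_n^2(O)\le m(\overline O).$$

The measure $m$ is summable and $\Omega$ is Hausdorff, so $\inf_Om(\overline O)=m(a)$. This proves (3.3), with $y'=y^+$.

**Step 4. Descent of the levels.** Say that $Z\subseteq\Delta$ has *type* $(z,m,v)$ if these three measures are nonnegative and summable, and all points of $Z$ have the form (3.3).

Suppose that $(x_n)$ lies in such a set, and write $x_n=z+y_n'+y_n''$ accordingly. Apply Steps 1–3 to this sequence, marking the new objects with tildes. We claim that the new set of minimizers has a type $(\tilde z,\tilde m,\tilde v)$ with

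$$\tilde z\ge z,\qquad1-|\tilde z|\le|v|,\qquad\tilde v(l)\le v(l+1)\quad(l\ge0).\tag{3.6}$$

Since $x_n\ge z$, we have $\tilde z\ge\tilde u\ge z$. Put $h_n=\tilde x_n^2+\tilde x_n^3$ and $h_n'=\min(h_n,z+y_n')$. Then $b_*h_n'$ tends to zero pointwise and is dominated by $b_*z+m$. Hence $|h_n'|\to0$. Moreover, $h_n-h_n'\le y_n''$, so

$$L_*h_n\le v+L_*h_n'.$$

It follows that $\tilde t\le v$. Since $L_*\tilde x_n^3\to0$ pointwise, the same bound gives $\tilde\tau=0$. Now (3.6) follows from (3.4) and the identity $1-|\tilde z|=|\tilde t|+\tilde\tau$.

**Step 5. The fixed point.** Let $f:\Delta\to\Delta$ be nonexpansive. Lemma 2.1 and Steps 1–3 give a nonempty closed convex $f$-invariant set $Z_1$ of some type $(z_1,m^{(1)},v_1)$.

Given $Z_n$, take an approximate fixed point sequence in $Z_n$ and apply Step 4. This gives a nonempty closed convex $f$-invariant set $Z_{n+1}$ of type $(z_{n+1},m^{(n+1)},v_{n+1})$. It need not be contained in $Z_n$. By (3.6), the sequence $(z_n)$ is increasing, and

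$$1-|z_{n+1}|\le|v_n|\le\sum_{l\ge n-1}v_1(l)\longrightarrow0.$$

Hence $z_n$ converges in norm to some $z_\infty\in\Delta$. Every $y\in Z_n$ dominates $z_n$, so $|y-z_\infty|\le2(1-|z_n|)$. Choose $y_n\in Z_n$. Both $y_n$ and $fy_n$ converge to $z_\infty$, and therefore $fz_\infty=z_\infty$. □

**Theorem 3.2.** *Let $G$ be a group having a quotient of cardinality $\aleph_1$, and let $\eta>0$. There is a norm on $\ell_1(\omega_1)$, with $|h|\le\|h\|\le(1+\eta)|h|$, such that:*

*(i) the standard simplex $\Delta$ has the FPP;*

*(ii) $G$ acts by isometric permutations of the coordinates and fixes no point of $\Delta$.*

*In particular, a bounded closed convex set with the FPP can carry $\aleph_1$ commuting affine isometric involutions with no common fixed point.*

*Proof.* Apply Lemma 2.5 to the quotient, and choose $0<\varepsilon\le\frac23\min(1,\eta)$. Lemma 2.4 provides the norm and the isometric action, and Theorem 3.1 gives (i). A fixed vector is summable and constant on each orbit in $I$. All orbits are infinite, so this vector is zero, which proves (ii). For the last assertion, take $G=\bigoplus_{\omega_1}\mathbb Z/2\mathbb Z$. □

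The next theorem needs neither strict convexity nor the existence of a common fixed point. Its use of widely separated scales of weights goes back to Bruck [7]. The additional ingredient is Lemma 2.6, which averages nonaffine mappings along an ordered Følner set.

**Theorem 3.3.** *There are $h_k\in\Lambda_+$ and weights $\alpha_1^k\in(0,1)$, $\alpha_2^k=0$, $\alpha_3^k=1-\alpha_1^k$ with the following property. Let $C$ be a nonempty bounded closed convex subset of a Banach space. Let $R_1,R_2,\dots$ be commuting nonexpansive self-mappings of $C$, where $R_i$ is a surjective isometry, not necessarily affine, for $i\ge2$. Then the $S$-mapping (1.1) generated by $T_k=R^{h_k}$ exists, is nonexpansive, and satisfies*

$$F(S)=\bigcap_{i=1}^\infty F(R_i).$$

*Proof.* We choose the data in consecutive blocks, independently of $C$ and the $R_i$. Suppose that the blocks before the $n$th occupy the indices $1,\dots,m$, and put $\lambda=\prod_{k\le m}\alpha_1^k>0$. Initially $m=0$ and $\lambda=1$.

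Choose a box $B=\{0,\dots,Q\}^q\subset\Lambda_+$, with more than $n$ points, whose uniform probability measure $\mu$ satisfies

$$3|\mu^h-\mu|^{1/2}\le\frac{\lambda}{(m+1)n}\qquad\text{for }h\in\{h_1,\dots,h_m,e_1,\dots,e_n\}.\tag{3.7}$$

This is achieved by taking first $q$ and then $Q$ large. List $B$ as $0=g_0<\dots<g_N$, and set

$$h_{m+k}=g_k-g_{k-1},\qquad\alpha_3^{m+k}=\frac1{N+2-k}\qquad(1\le k\le N).$$

Then $U_{m+N,m+1}=M_\mu$, and the product of the weights $\alpha_1^k$ over this block is $1/(N+1)$.

Let $D=\operatorname{diam}C$. For $j'\ge j\ge k$, nonexpansiveness gives

$$\|U_{j',k}x-U_{j,k}x\|\le D\prod_{i=k}^j\alpha_1^i.$$

So the limits $U_{\infty,k}$ exist uniformly and are nonexpansive. In particular, $S=U_{\infty,1}$ exists. It clearly fixes every common fixed point of the $R_i$.

Conversely, let $Sx=x$. In the notation of the $n$th block, put $y=M_\mu x$ and $\delta=\lambda D/((m+1)n)$. Then $\|U_{\infty,m+1}x-y\|\le D/n$. By Lemma 2.6 and (3.7), each of $T_1,\dots,T_m,R_1,\dots,R_n$ moves $y$ by at most $\delta$. Hence, for $k\le m$,

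$$\|U_{\infty,k}x-y\|\le\alpha_3^k\|x-y\|+\alpha_1^k\|U_{\infty,k+1}x-y\|+\delta.$$

Iterating this inequality gives

$$\|x-y\|=\|Sx-y\|\le(1-\lambda)\|x-y\|+\frac{\lambda D}n+m\delta.$$

Thus $\|x-y\|\le2D/n$. For $i\le n$, it follows that $\|x-R_ix\|\le2\|x-y\|+\delta\le5D/n$. Let $n\to\infty$. □

## 4 Applications

Combining Theorems 3.2 and 3.3 answers the Question for abelian groups.

**Theorem 4.1.** *For an abelian group $G$, the following are equivalent. All actions are by nonexpansive mappings on nonempty bounded closed convex subsets of Banach spaces.*

*(i) $G$ is countable.*

*(ii) In every action, the common fixed point set is the fixed point set of one nonexpansive self-mapping.*

*(iii) Every action on a set with the FPP has a common fixed point.*

*(iv) Every affine action on a set with the FPP has a common fixed point.*

*Proof.* The elements of $G$ act as surjective isometries, so Theorem 3.3 gives (i)⇒(ii). The implications (ii)⇒(iii)⇒(iv) are immediate.

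Suppose that $G$ is uncountable. Embed a subgroup of cardinality $\aleph_1$ in a divisible abelian group of the same cardinality. Divisible groups are injective, so the embedding extends to a homomorphism on $G$. Its image has cardinality $\aleph_1$, and Theorem 3.2 shows that (iv) fails. □

Taking $G=(\mathbb R,+)$ shows that continuity in the parameter cannot be omitted from the result of [10].

Theorem 3.1 also shows that Bruck's retraction theorem fails under the FPP alone, even for a separable set and a single affine isometry.

**Theorem 4.2.** *There is an equivalent norm on $\ell_1$ for which the standard simplex $\Delta$ has the FPP and admits a surjective affine isometry $T$ such that $F(T)$ fails the FPP. In particular, $F(T)$ is not a nonexpansive retract of $\Delta$.*

*Proof.* Take

$$\Omega=\{0\}\cup\{1/n:n\in\mathbb N\},\qquad P=\Omega\times\mathbb Z,\qquad\pi(a,j)=a,\qquad k_{(a,j)}(a')=|a-a'|.$$

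Then $I$ is countable, and $\Delta$ has the FPP by Theorem 3.1. The permutation that fixes $\Omega$ pointwise and sends $(l,(a,j))$ to $(l,(a,j+1))$ preserves $d$. Let $T$ be the induced isometry.

The set $F(T)$ consists of the probability measures on $\Omega$. Distinct points of $\Omega$ are at distance $2+2\varepsilon$, so (2.3) gives $\|x-y\|=(1+\varepsilon)|x-y|$ on $F(T)$. The shift $A$ along an enumeration of $\Omega$ is therefore a nonexpansive self-mapping of $F(T)$ without fixed points. If $R:\Delta\to F(T)$ were a nonexpansive retraction, then $AR$ would have no fixed point in $\Delta$, a contradiction. □

**Remark 4.3.** The cardinal $\aleph_1$ is the least possible for a counterexample with affine mappings, even noninvertible ones. This follows from the familiar binomial argument of Brunel and Falkowitz (see [14]).

Let $T_1,T_2,\dots$ be commuting affine nonexpansive self-mappings of $C$, and let $x$ be fixed by $A=\sum_n2^{-n}T_n$. For $T=T_n$, write $A=\theta T+(1-\theta)R$, where $\theta=2^{-n}$ and $R$ is the normalized sum of the other terms. Put $p_{N,k}=\binom Nk\theta^k(1-\theta)^{N-k}$, with $p_{N,k}=0$ outside $0\le k\le N$. Since $x=A^Nx$,

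$$Tx-Rx=\sum_{k=0}^{N+1}(p_{N,k-1}-p_{N,k})\,T^kR^{N+1-k}x.$$

The right side has norm at most $\operatorname{diam}C\cdot\max_kp_{N,k}$, which tends to zero. Thus $Tx=Rx=x$.

**Remark 4.4.** Under the hereditary FPP there is no counterexample of any size. This is a routine reduction to Bruck's separable theorem [7].

Given a commuting family $\mathcal T$ of nonexpansive self-mappings of $C$, put $\psi(y)=\sup_{T\in\mathcal T}\|y-Ty\|$. Choose increasing nonempty countable sets $D_n\subseteq C$ and $\mathcal T_n\subseteq\mathcal T$ such that:

- on $D_n$, the supremum defining $\psi$ can be taken over $\mathcal T_n$;
- $D_{n+1}$ contains the rational convex combinations of $D_n$ and its images under $\mathcal T_n$.

The closure of $\bigcup_nD_n$ is separable, convex and invariant under $\bigcup_n\mathcal T_n$. By [7], it contains a common fixed point $z$ of that subfamily. Both suprema are 2-Lipschitz, so they agree at $z$. Hence $\psi(z)=0$.

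**Remark 4.5.** We do not know whether two arbitrary commuting nonexpansive mappings of a set with the FPP must have a common fixed point. By Theorem 3.3, they do if one is a surjective isometry. Theorem 4.2 shows that the usual proof through nonexpansive retractions is unavailable in general.

## References

1. DeMarr, R: Common fixed points for commuting contraction mappings. Pac. J. Math. **13**, 1139–1141 (1963)
2. Browder, FE: Nonexpansive nonlinear operators in a Banach space. Proc. Natl. Acad. Sci. USA **54**, 1041–1044 (1965)
3. Lim, TC: A fixed point theorem for families of nonexpansive mappings. Pac. J. Math. **53**, 487–493 (1974)
4. Baillon, JB: Nonexpansive mapping and hyperconvex spaces. Contemp. Math. **72**, 11–19 (1988)
5. Borzdyński, S, Wiśnicki, A: A common fixed point theorem for a commuting family of weak\* continuous nonexpansive mappings. Studia Math. **225**, 173–181 (2014)
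6. Bruck, RE: Properties of fixed-point sets of nonexpansive mappings in Banach spaces. Trans. Am. Math. Soc. **179**, 251–262 (1973)
7. Bruck, RE: A common fixed point theorem for a commuting family of nonexpansive mappings. Pac. J. Math. **53**, 59–71 (1974)
8. OpenAI: Fixed points of nonexpansive maps in reflexive Banach spaces. Preprint, github.com/openai/math (2026)
9. Goebel, K, Kuczumow, T: Irregular convex sets with fixed-point property for nonexpansive mappings. Colloq. Math. **40**, 259–264 (1979)
10. Suzuki, T: Fixed point property for nonexpansive mappings versus that for nonexpansive semigroups. Nonlinear Anal. **70**, 3358–3361 (2009)
11. Kangtunyakarn, A: Strong convergence theorem for a generalized equilibrium problem and system of variational inequalities problem and infinite family of strict pseudo-contractions. Fixed Point Theory Appl. **2011**:23 (2011)
12. Shimoji, K, Takahashi, W: Strong convergence to common fixed points of infinite nonexpansive mappings and applications. Taiwanese J. Math. **5**, 387–404 (2001)
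13. Villani, C: Optimal Transport: Old and New. Springer, Berlin (2009)
14. Falkowitz, M: On finite invariant measures for Markov operators. Proc. Am. Math. Soc. **38**, 553–557 (1973)
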